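# Online Conformal Prediction With Queries and One Bit of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction (OCP) can learn from labels that are queried in place of a prediction, or from a bit that reports whether a deployed set covered its label. On a fine grid of thresholds, either source alone has minimax regret of order $T^{2/3}$. We ask what the bit is worth to a learner that can already query, and show that the two sources together give $\tilde\Theta(T^{3/5})$. We determine this rate for every query budget, every feedback probability and every coverage level $\beta\ge 1/2$. We then treat arbitrary families of prediction sets. Under a mild condition on the family, its worst-case minimax regret is determined, up to logarithms, by the subdeterminants of its coverage matrix. A family with combinatorial discrepancy $n^{\theta+o(1)}$ has regret $T^{(3-2\theta)/(5-4\theta)+o(1)}$. The exponent is $3/5$ for boxes in any fixed dimension, and $(2d+1)/(3d+2)$ for balls in $\mathbb R^d$ and for the worst families of VC dimension $d$. The upper bounds hold against adaptive adversaries, and the lower bounds use i.i.d. streams.

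## 1 Introduction

Conformal prediction turns the output of a black-box model into a set that contains the true label at a chosen rate. OCP does this on streams that may drift or be adversarial, so it must keep learning during deployment. How well it can do depends on what it observes.

Skalse et al. [1] study a learner that receives no feedback. It sees a label only by giving up its prediction for that round. They measure it with a reward that trades coverage against tightness, and show that the optimal regret is of order $T^{2/3}$. Now consider a learner that cannot query but hears whether each set covered. Under the same reward it faces the posted-price problem of Kleinberg and Leighton [2], whose rate on a fine grid is again $T^{2/3}$.

A deployed system may have both options. A safety monitor can escalate an input to a human, and it may also hear that an earlier output was wrong. Since the two rates agree, one might expect either source to make the other redundant. We therefore ask: *what is feedback worth to a learner that can already query?*

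It is worth a polynomial factor, because the two sources fail on different comparisons. Nearby thresholds agree on most labels, so a few queries suffice to compare them. Distant thresholds need many more observations, but only a few such thresholds need comparing, and the free bits can do that.

### 1.1 Problem Formulation

Fix a coverage level $\beta\in[1/2,1)$ and let $\alpha=1-\beta$. There is a finite set $M$ of *arms*. On input $x$, arm $m$ outputs a set $\Gamma(x,m)\subseteq\mathcal Y$ and has a known cost $c(x,m)\in[0,1]$. One arm, $\top$, always outputs $\mathcal Y$. We write $L=1+\ln|M|$.

On round $t=1,\dots,T$, the adversary chooses $(x_t,y_t)$, possibly using everything from earlier rounds. The learner sees $x_t$ and chooses $a_t\in M\cup\{\texttt{query}\}$.

- A query reveals $y_t$ and produces no set.
- An arm produces the set $\Gamma(x_t,a_t)$. With a known probability $p\in[0,1]$, independently of everything else, the learner is then told whether this set contains $y_t$.

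The reward and the regret are

$$R(m,t)=\big(1-\alpha c(x_t,m)\big)\mathbf 1\{y_t\in\Gamma(x_t,m)\},\qquad R(\texttt{query},t)=0,$$

$$\mathrm{reg}=\max_{m\in M}\sum_t R(m,t)-\sum_t R(a_t,t).$$

The model of [1] has $p=0$, thresholds as arms, and $c(x,m)=m$. Another natural cost is the normalised size of the set.

A learner has *budget* $B\in[0,\infty]$ if it makes at most $B$ queries in expectation on every stream. The arms are *nested* if, for each $x$, their sets are totally ordered by inclusion. The order may depend on $x$, so any finite class of input-dependent threshold rules for one score is nested.

### 1.2 Related Work

**OCP With Limited Feedback.** The standard protocol evaluates every prediction [3]. Recent work uses semi-bandit feedback [4], success bits [5], or queries alone [1]. The last builds on label-efficient prediction [6]. Seldin et al. [7] add paid observations to bandit feedback, but assume no structure on the arms.

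**Pricing.** The closest result is by Jin, Tang, Wang and Zhang [8], who study PAC learning of a price from i.i.d. buyers. For quasi-MHR distributions and $a\in[0,1]$, they show that $\varepsilon^{-(2-a)}$ full values and $\varepsilon^{-(2+a)}$ purchase bits form the optimal trade-off. Their algorithm uses values within price windows and bits across windows, and our Algorithm 1 divides the work in the same way. They do not study regret or adversarial streams, and charging every observation of their learner as exploration gives only $T^{2/3}$. Dai, Lin and Slivkins [9] reach $\tilde O(\sqrt T)$ by offering menus, which make the free feedback itself richer.

**Techniques.** We use implicit exploration and a logarithmic weight update in the spirit of Neu [10]. Han et al. [11] observed that the top threshold of a window is never much worse than the others in it. Algorithm 2 uses D-optimal design [12] and an effective dimension like that of kernel bandits [13]. The determinant bound for discrepancy is due to Lovász, Spencer and Vesztergombi [14], and our use of the Cauchy–Binet formula follows Matoušek [15].

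### 1.3 Contributions

- For nested arms, we find the minimax regret as a function of $T$, $\beta$, $p$ and $B$, up to a factor $O(\sqrt L)$.
- For general families, we characterise the minimax regret by subdeterminants, and hence by discrepancy.
- We show that one bit of feedback beats $T^{2/3}$ polynomially for every family of finite VC dimension.

## 2 Online Conformal Prediction With Queries and Feedback

### 2.1 Partial Monitoring Game Formulation

The basic nested example is the **threshold game**. It has a single input, labels and arms $\{0,\dots,n\}$, sets $\Gamma(m)=\{0,\dots,m\}$, and costs $m/n$. This is the partial monitoring game of [1, Appendix A] on a uniform grid, with the bit added. It also describes outputting the $m+1$ most likely labels at a cost linear in set size.

In any of our games, let

$$f_t(m)=\mathbf 1\{y_t\notin\Gamma(x_t,m)\},\qquad g_t(m)=\alpha c(x_t,m),\qquad \ell_t=g_t+(1-g_t)f_t.$$

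Then $\ell_t(m)=1-R(m,t)$, and only the miss vector $f_t$ is unknown. Our algorithms start from $w_1\equiv1$, let $P_t\propto w_t$, build an estimate $\hat f_t$, and update

$$\hat\ell_t=g_t+(1-g_t)\hat f_t,\qquad w_{t+1}(m)=\frac{w_t(m)}{1+\eta\hat\ell_t(m)/2}.\tag{1}$$

We drop the index $t$ when discussing a single round.

### 2.2 The Algorithm for Nested Arms

**Algorithm 1.** The inputs are $q\in[0,1/2]$, $\eta>0$ and an integer $K\ge1$. Let $\kappa=1-q^2/(q+\eta)^2$. On each round:

1. Lay the arms along $[0,1)$ from the smallest set to the largest, giving arm $m$ an interval of length $P(m)$. Cut $[0,1)$ into $K$ equal *slices*. Let $P^j(m)$ be $K$ times the length of arm $m$'s interval in slice $j$, so that $P=\frac1K\sum_jP^j$.
2. Query with probability $q$. Otherwise draw $J$ uniformly from $\{1,\dots,K\}$ and play an arm drawn from $P^J$. If $J=1$, play $\top$ instead with probability $\kappa$.
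3. Let $\bar f_j=\langle P^j,f\rangle$ and $\bar f_{K+1}=0$. These are known after a query. Set
$$\hat f_j(m)=\frac{K\,\mathbf 1\{J=j+1\text{ and a miss is reported}\}}{p(1-q)}+\mathbf 1\{\texttt{query}\}\,\frac{f(m)-\bar f_{j+1}}{q+\eta},$$
where the first term is absent for $j=K$.
4. Update by (1) with $\hat f(m)=\sum_j\frac{P^j(m)}{KP(m)}\hat f_j(m)$.

The bits estimate the miss rate of the next slice up, and the queries estimate only the remaining difference. These differences telescope to $\bar f_1/K$. Moving part of the lowest slice to $\top$ pays for the error in estimating them.

### 2.3 The Algorithm for Arbitrary Arms

Without an order on the arms, we let an optimal design decide which part of $f$ the bits should estimate. Let $f^y\in\{0,1\}^M$ be the miss vector of label $y$ at the current input. There are only finitely many distinct such vectors.

**Algorithm 2.** The inputs are $q\in(0,1/2]$ and $\eta>0$, and we assume $p>0$. On each round:

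1. Let $\Pi=\mathrm{diag}(P)$ and $v_y=\Pi^{1/2}f^y$. Choose a distribution $\mu$ on labels that maximises $\det H$, where
$$\Sigma=\sum_y\mu(y)v_yv_y^\top,\qquad H=qI+p\Sigma.$$
Let $A=\Pi^{-1/2}(p\Sigma H^{-1})\Pi^{1/2}$.
2. Query with probability $q$. Otherwise play an arm drawn from $P$.
3. After a query, set $\hat f=(f-Af)/q$. After a reported miss of arm $i$, set $\hat f=A(\cdot,i)/\big(p(1-q)P(i)\big)$. Otherwise set $\hat f=0$.
4. Update by (1).

## 3 Theoretical Results

The proofs are in Appendix A. We begin with nested arms. Let $\rho_L$ be the solution of

$$\rho=\alpha T\cdot\min\Big\{1,\frac{LT}{\rho\min(\rho,B)}\Big\}\cdot\min\Big\{1,\frac{\alpha LT}{p\rho^2}\Big\},\tag{2}$$

with $1/0=\infty$. The right side is continuous and non-increasing in $\rho$, so there is a unique solution in $(0,\alpha T]$. Here $\alpha T$ bounds the regret of always playing $\top$. The second factor is the gain from queries, and the third is the gain from feedback.

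**Theorem 1.** *For any nested arms and any costs, some learner with budget $B$ has expected regret at most $70\rho_L$ against every adaptive adversary. If $\rho_L<\alpha T$, Algorithm 1 achieves this with*

$$q=\frac{\min(\rho_L,B)}{T},\qquad \eta=\frac{L}{8\rho_L},\qquad K=1+\Big\lfloor\frac{p\rho_L^2}{\alpha LT}\Big\rfloor.$$

Let $\rho_1$ be the solution of (2) with $L$ replaced by $1$.

**Theorem 2.** *In the threshold game with $n\ge4T$, every learner with budget $B$ has expected regret at least $\rho_1/800$ on some fixed stream. Moreover, $\rho_L\le\sqrt L\,\rho_1$.*

So the two gains multiply, and no learner does substantially better. With no limit on queries,

$$\rho_1=\min\big\{\alpha T,\ \ \alpha^{1/3}T^{2/3},\ \ (\alpha T)^{2/3}p^{-1/3},\ \ \alpha^{2/5}T^{3/5}p^{-1/5}\big\}.$$

For fixed $\beta$ and $n=4T$, this and (2) give the following rates, up to logarithms.

| Information | Minimax regret |
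|---|---|
| Queries only, or $B=\infty$ and $p\le T^{-1/3}$ | $T^{2/3}$ |
| Bits only ($B=0$, $p=1$) | $T^{2/3}$ |
| $p=1$ and $T^{1/3}\le B\le T^{3/5}$ | $T^{3/4}B^{-1/4}$ |
| $B=\infty$ and $p\ge T^{-1/3}$ | $T^{3/5}p^{-1/5}$ |

Feedback therefore starts to help once reports are more frequent than the queries of [1].

As in [1], regret controls the fraction $p_{\rm cover}$ of rounds on which a set is output and covers. Indeed, $p_{\rm cover}\ge\frac1T\sum_tR(a_t,t)\ge\beta-\mathrm{reg}/T$, because $\top$ earns at least $\beta$ on every round.

**Corollary 1.** *The learner of Theorem 1 has $\mathbb E[p_{\rm cover}]\ge\beta-70\rho_L/T$. For $p=1$ and $B=\infty$, the deficit and the query rate are both $O((\alpha L/T)^{2/5})$.*

We now drop nestedness, and take $B=\infty$ and $p>0$. Let $F_x(m,y)=\mathbf 1\{y\notin\Gamma(x,m)\}$, and assume that some $F_x$ is nonzero. Let $D_k$ be the largest value of $|\det F'|^{1/k}$ over all $x$ and all $k\times k$ submatrices $F'$ of $F_x$, with $D_k=0$ if there are none. Define

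$$\mathcal R=\max_{k\ge1}\ \min\Big\{\sqrt{kT/p},\ \big(D_k^2/k\big)^{1/3}T^{2/3}\Big\}.$$

Since $D_1=1$, we have $\mathcal R\ge\sqrt T$.

Call a family of sets *anchored* if some label lies in all of its sets, and some label lies in none of them except $\mathcal Y$. These play the roles of the model's point prediction and of an outlier.

**Theorem 3.**

*(a) For any arms and any costs, some learner has expected regret at most $31L\mathcal R$ against every adaptive adversary. If $16L\mathcal R\le T$, Algorithm 2 achieves this.*

*(b) Suppose that the arms' sets are anchored at every input. Then there is a cost, non-decreasing under inclusion, for which every learner has expected regret at least $\alpha\mathcal R/\big(192(2+\ln T)\big)$ on some fixed stream.*

The first term in $\mathcal R$ is the regret of a $k$-armed bandit. The second is the regret of learning from queries when the quantity to be estimated has variance $D_k^2/k$. Nested sets have $D_k\le1$, which again gives $T^{3/5}$. Hadamard's inequality $D_k\le\sqrt k$ shows that $\mathcal R\le T^{2/3}$ for every family.

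Subdeterminants are closely tied to discrepancy. For a family $\mathcal S$ of subsets of $\mathcal Y$, let

$$\mathrm{disc}(n)=\max_{|Y|\le n}\ \min_{\sigma:Y\to\{\pm1\}}\ \max_{S\in\mathcal S}\Big|\sum_{y\in S\cap Y}\sigma(y)\Big|.$$

**Corollary 2.** *Fix $\beta$ and $p>0$. Let $\mathcal S\ni\mathcal Y$ be an infinite family of finite VC dimension whose finite subfamilies are anchored, and suppose that $\mathrm{disc}(n)=n^{\theta+o(1)}$. Over games with at most $T$ arms, sets from $\mathcal S$ and arbitrary costs, the largest minimax regret is*

$$T^{\frac{3-2\theta}{5-4\theta}+o(1)}.$$

*In particular, the exponents are as follows.*

| Family, together with $\mathcal Y$ | $\theta$ | Exponent |
|---|---|---|
| Axis-parallel boxes containing $0$ in $\mathbb R^d$ | $0$ | $3/5$ |
| Discs containing $0$ in the plane | $1/4$ | $5/8$ |
| Balls containing $0$ in $\mathbb R^d$ | $\frac12-\frac1{2d}$ | $\frac{2d+1}{3d+2}$ |
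| Worst family of VC dimension $d$ | $\frac12-\frac1{2d}$ | $\frac{2d+1}{3d+2}$ |

A fixed finite family has regret $O(\sqrt T)$ by Theorem 3(a). So there is a gap: no family in Corollary 2 has an exponent below $3/5$.

Finally, Theorem 2 concerns a game in which the input does not restrict the score. For a particular score and cost, the input can reveal enough to make the problem easier. This happens for the margin score of [1] when the cost is the threshold rather than the set size.

**Proposition 1.** *Let $C(\cdot\mid x)$ be a distribution on $\mathcal Y$. Let $M=\{0,1/n,\dots,1\}$, $c(x,m)=m$, and $\Gamma(x,m)=\{y:C(y\mid x)\ge\max_{y'}C(y'\mid x)-m\}$. For $p>0$, some learner that never queries has expected regret at most $17L\sqrt{\alpha T/p}$.*

## 4 Discussion

**Conclusions and Significance.** Queries and coverage bits give the same rate in the threshold game, but they are complementary, and using both lowers the exponent from $2/3$ to $3/5$. Beyond thresholds, the value of the bit is governed by the discrepancy of the family. For example, boxes keep the exponent $3/5$ in every dimension, while the exponent for balls tends to $2/3$.

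**Limitations and Future Work.** Our bounds match only up to logarithms. Theorem 3 is sharp for fixed $\beta$, and its lower bound chooses the cost, whereas Theorem 2 uses a linear cost. We do not claim that the coverage deficit in Corollary 1 is optimal. Algorithm 2 solves a convex program on each round, and we have not tested either algorithm empirically. It would also be useful to allow reports whose probability is unknown or depends on the outcome.

## References

1. J. Skalse, E. Pona, O. Simeone, N. Paoletti. Online conformal prediction beyond feedback. arXiv:2608.07139, 2026.
2. R. Kleinberg, T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. FOCS, 2003.
3. I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. NeurIPS, 2021.
4. J. Yang, K. Kim, S. Park. Online conformal prediction with adversarial semi-bandit feedback via regret minimization. arXiv:2604.17984, 2026.
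5. S. Gollapudi, K. Kollias, K. Munagala, A. Sinop. Efficient online conformal selection with limited feedback. arXiv:2605.14953, 2026.
6. N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.
7. Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.
8. Y. Jin, W. Tang, Y. Wang, M. Zhang. Query-sample tradeoffs for revenue maximization. arXiv:2611.31982, 2026.
9. Y. Dai, T. Lin, A. Slivkins. The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345, 2026.
10. G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
11. Y. Han, Z. Zhou, A. Flores, E. Ordentlich, T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.
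12. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
13. M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
14. L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.
15. J. Matoušek. The determinant bound for discrepancy is almost tight. Proc. AMS, 2013.
16. J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
17. J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. Combinatorica, 1993.
18. R. Alexander. Geometric methods in the study of irregularities of distribution. Combinatorica, 1990.

## Appendix A: Proofs

### A.1 Two Lemmas

Let $\mathbb E_t$ denote expectation given the past and $(x_t,y_t)$. Let $\ell^\star=\min_m\sum_t\ell_t(m)$. The arm $\top$ shows that $\ell^\star\le\alpha T$. Operations on vectors are entrywise.

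**Lemma 1.** *Suppose that $\mathbb E_t\hat f_t\le f_t$ and $\eta\hat f_t\ge-1$. Let $\psi_t=\mathbb E_t[f_t-\hat f_t+\eta\hat f_t^2]\ge0$. Then the update (1) satisfies*

$$\mathbb E\sum_t\big\langle P_t,\ \ell_t-(1-g_t)\psi_t\big\rangle\le\mathbb E\,\ell^\star+\frac{4L}{\eta}+\eta\alpha T.$$

*The same bound holds with the factor $1-g_t$ omitted.*

*Proof.* We have $\eta\hat\ell_t/2\ge-1/2$, and $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$. Hence

$$\sum_mw_{T+1}(m)\le|M|\exp\Big(-\frac\eta2\sum_t\langle P_t,\hat\ell_t-\eta\hat\ell_t^2\rangle\Big).$$

Let $Z_m=\prod_t(1+\eta\hat\ell_t(m)/2)e^{-\eta\ell_t(m)/2}$. Each factor is positive and has conditional mean at most $1$, so $\mathbb EZ_m\le1$. Also $w_{T+1}(m)=Z_m^{-1}\exp(-\frac\eta2\sum_t\ell_t(m))$. Taking $m$ to be the best arm gives

$$\sum_t\langle P_t,\hat\ell_t-\eta\hat\ell_t^2\rangle\le\ell^\star+\frac2\eta\ln\Big(|M|\sum_mZ_m\Big).$$

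By Jensen's inequality, the last term has mean at most $4L/\eta$. Convexity gives $\hat\ell_t^2\le g_t+(1-g_t)\hat f_t^2$, so

$$\mathbb E_t[\hat\ell_t-\eta\hat\ell_t^2]\ge\ell_t-(1-g_t)\psi_t-\eta\alpha.$$

This proves the bound. Omitting $1-g_t$ only decreases the left side. ∎

For the lower bounds, fix one input and a finitely supported label distribution $\mu_0$ under which *every arm has expected reward $\beta$*. Let $\pi_m$ be the miss probability of arm $m$. Fix a learner. When the labels are i.i.d. from $\mu_0$, let $\bar Q$ be its expected number of queries and $\bar n_m$ its expected number of plays of $m$. Its expected regret under $\mu_0$ is at least $\beta\bar Q$.

**Lemma 2.** *Let $\nu$ be a signed measure with total mass $0$ and $|\nu|\le\mu_0/2$. Let $\delta_m=\nu(\mathcal Y\setminus\Gamma(m))$. Suppose that*

$$\chi:=\bar Q\sum_y\frac{\nu(y)^2}{\mu_0(y)}+p\sum_m\frac{\bar n_m\delta_m^2}{\pi_m(1-\pi_m)}\le\frac1{64},$$

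*where terms with a zero numerator are omitted. Then the learner has expected regret at least $T\max_m|\delta_m|/8$ on some fixed stream.*

*Proof.* Let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws of the learner's actions and observations under i.i.d. labels from $\mu_0$ and $\mu_0\pm\nu$. For distributions $u,v$ we have $\mathrm{KL}(u\|v)\le\sum(u-v)^2/v$. Since $\mu_0\pm\nu\ge\mu_0/2$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le2\chi$. By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2\sqrt\chi\le1/4$.

Let $r_m=1-\alpha c(m)\ge1/2$ and $\Delta=\max_mr_m|\delta_m|$. Under $\mu_0\pm\nu$, arm $m$ has expected reward $\beta\mp r_m\delta_m$. Let $Z$ be the sum of $r_{a_t}\delta_{a_t}$ over the rounds without a query, so that $|Z|\le\Delta T$. The learner earns at most $\beta T\mp\mathbb E_\pm Z$.

Under one sign some arm earns $\beta+\Delta$ per round, and under the other $\top$ earns $\beta$. The two expected regrets therefore sum to at least

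$$\Delta T+\mathbb E_+Z-\mathbb E_-Z\ge\Delta T\big(1-2\,\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)\ge\Delta T/2.$$

One of them is at least $\Delta T/4\ge T\max_m|\delta_m|/8$. Some realisation of that random stream gives at least this expected regret. ∎

### A.2 Nested Arms

**Proof of Theorem 1.** Write $\rho=\rho_L$. If $\rho=\alpha T$, always play $\top$. Otherwise run Algorithm 1, noting that $q\le\alpha\le1/2$ and $qT\le B$. If $K=1$, which includes the case $p=0$, the terms below that divide by $p$ are absent.

*One round.* Every set in slice $j$ is contained in every set in slice $j+1$. So $d_j(m):=f(m)-\bar f_{j+1}$ lies in $[0,1]$ whenever $P^j(m)>0$. For such $m$ we have $\hat f_j(m)\ge0$. The two terms of $\hat f_j(m)$ are nonzero on disjoint events, and therefore

$$\mathbb E_t\hat f_j(m)=f(m)-\frac{\eta\,d_j(m)}{q+\eta},\qquad \mathbb E_t\hat f_j(m)^2\le\frac{2K}{p}\bar f_{j+1}+\frac{q\,d_j(m)}{(q+\eta)^2}.$$

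In particular, Lemma 1 applies. We have $\frac\eta{q+\eta}+\frac{\eta q}{(q+\eta)^2}=\kappa$ and $\langle P^j,d_j\rangle=\bar f_j-\bar f_{j+1}$. Applying Jensen's inequality to the average in step 4 and summing over slices gives

$$\langle P,\psi\rangle\le\frac\kappa K\bar f_1+\frac{2\eta}{p}\sum_{j=2}^K\bar f_j.$$

Let $h_t$ be the learner's expected loss on round $t$, given that it does not query. Since $\ell\ge f$ and $\ell(\top)\le\alpha$,

$$\frac1K\sum_{j=2}^K\bar f_j\ \le\ h_t\ \le\ \langle P,\ell\rangle-\frac\kappa K(\bar f_1-\alpha).$$

Let $\gamma=4\eta(K-1)/p$, with $\gamma=0$ if $K=1$. For $K\ge2$ we have $\gamma\ge2\eta K/p$. The last two displays then give

$$(1-\gamma)h_t\le\langle P,\ell-\psi\rangle+\kappa\alpha/K.$$

*Summing over rounds.* By Lemma 1 and $\ell^\star\le\alpha T$,

$$(1-\gamma)\,\mathbb E\Big[\sum_th_t-\ell^\star\Big]\le\gamma\alpha T+\frac{4L}\eta+\eta\alpha T+\frac{\kappa\alpha T}K.$$

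We bound the four terms in turn.

- The choice of $K$ gives $\gamma\le\rho/(2\alpha T)\le1/2$, so the first term is at most $\rho/2$.
- The second term equals $32\rho$.
- We have $\rho^2>\alpha LT$, since otherwise both minima in (2) would equal $1$ and $\rho=\alpha T$. So the third term is at most $\rho/8$.
- We have $\kappa\le\min\{1,2\eta/q\}$, which is at most the first minimum in (2). Also $1/K$ is at most the second minimum. So the fourth term is at most $\rho$.

Queries add at most $qT\le\rho$. The expected regret is thus at most $\rho+2(\tfrac12+32+\tfrac18+1)\rho\le70\rho$. ∎

**Proof of Theorem 2.** Write $\rho=\rho_1$ and $b=\min(\rho,B)$. As in [2], we perturb a distribution under which all arms are tied. Define

$$\mu_0(\{0,\dots,m\})=\frac{\beta}{1-\alpha m/n}.$$

Every arm has expected reward $\beta$. Every label $y\ge1$ has $\mu_0(y)\ge\alpha\beta/n\ge\alpha/(2n)$. For $m\le n/2$ we have $\pi_m\ge\alpha/2$ and $1-\pi_m\ge1/2$. If $\bar Q>\rho$, the regret is at least $\rho/2$, so assume $\bar Q\le b$.

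Equation (2) with $L=1$ says that

$$k_0:=\max\Big\{1,\frac{p\rho^2}{\alpha T}\Big\}=\frac{\alpha T}\rho\min\Big\{1,\frac T{\rho b}\Big\}.$$

Let $k=\lceil k_0\rceil$. Then $k\le T$ and $k_0\le k\le2k_0$, so

$$k\le\frac{2\alpha T}\rho,\qquad kb\le\frac{2\alpha T^2}{\rho^2},\qquad\frac{pT}k\le\frac{\alpha T^2}{\rho^2}.$$

Let $s=\lfloor n/(4k)\rfloor\ge n/(8k)$. Take $k$ disjoint windows of $2s$ consecutive integers in $[1,n/2]$. One of them, $W$, has $\sum_{m\in W}\bar n_m\le T/k$.

Let $\delta=\rho/(100T)\le\alpha/(50k)$. Let $\nu$ equal $\delta/s$ on each label in the first half of $W$, and $-\delta/s$ on each label in the second half. Then $|\nu|\le\mu_0/2$, because $\delta/s\le\alpha/(4n)$. Also $\max_m|\delta_m|=\delta$, and $\delta_m=0$ for $m\notin W$. Finally, $\sum_y\nu(y)^2/\mu_0(y)\le4n\delta^2/(\alpha s)\le32k\delta^2/\alpha$. Hence

$$\chi\le\frac{\delta^2}\alpha\Big(32kb+\frac{4pT}k\Big)\le68\cdot10^{-4}<\frac1{64}.$$

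Lemma 2 gives regret at least $\delta T/8=\rho/800$.

For the last claim, compare (2) at $(L,\sqrt L\rho_1)$ with (2) at $(1,\rho_1)$. The first minimum grows by a factor of at most $\sqrt L$, and the second is unchanged. So the right side is at most $\sqrt L\rho_1$, which implies $\rho_L\le\sqrt L\rho_1$. ∎

### A.3 Arbitrary Arms

Let $q_0=\mathcal R/T$. The definition of $\mathcal R$ is equivalent to

$$\max_k\ \min\Big\{\frac kp,\ \frac{D_k^2}{q_0k}\Big\}=q_0^2T.\tag{3}$$

Indeed, $k/p$ compares with $q_0^2T$ as $\sqrt{kT/p}$ compares with $\mathcal R$. Likewise $D_k^2/(q_0k)$ compares with $q_0^2T$ as $(D_k^2/k)^{1/3}T^{2/3}$ compares with $\mathcal R$.

**Proof of Theorem 3(a).** If $16L\mathcal R>T$, any learner works. Otherwise run Algorithm 2 with

$$q=8Lq_0,\qquad V=e^2Lq_0^2T\ge1,\qquad\eta=\frac q{4V}.$$

*Effective dimension.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. Their $k$-th elementary symmetric polynomial is at least $\lambda_k^k$. By the Cauchy–Binet formula, it equals

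$$\sum_{|M'|=|Y'|=k}\ \prod_{m\in M'}P(m)\prod_{y\in Y'}\mu(y)\ \det\big(F_x[M',Y']\big)^2\ \le\ \frac{D_k^{2k}}{(k!)^2}.$$

Since $k!\ge(k/e)^k$, we get $\lambda_k\le e^2D_k^2/k^2$. Using $q\ge q_0$ and (3),

$$\mathrm{tr}(\Sigma H^{-1})=\sum_k\frac{\lambda_k}{q+p\lambda_k}\le\sum_{k\le|M|}\frac{e^2}k\min\Big\{\frac kp,\frac{D_k^2}{q_0k}\Big\}\le V.$$

Moving $\mu$ towards a label $y$ cannot increase $\ln\det H$. Differentiating gives

$$v_y^\top H^{-1}v_y\le\mathrm{tr}(\Sigma H^{-1})\le V\quad\text{for every }y.\tag{4}$$

*Mean and second moment.* We have $\mathbb E_t\hat f=(f-Af)+\sum_if(i)A(\cdot,i)=f$. Also

$$\Pi^{1/2}(f^y-Af^y)=qH^{-1}v_y.\tag{5}$$

By (4) and (5), queries contribute $q\|H^{-1}v_{y_t}\|^2\le v_{y_t}^\top H^{-1}v_{y_t}\le V$ to $\mathbb E_t\langle P,\hat f^2\rangle$. The vector $\Pi^{1/2}A(\cdot,i)$ is $\sqrt{P(i)}$ times the $i$-th column of $p\Sigma H^{-1}$. This matrix is symmetric with eigenvalues in $[0,1]$. So reported misses contribute at most

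$$\frac2p\|p\Sigma H^{-1}\|_F^2\le2\,\mathrm{tr}(\Sigma H^{-1})\le2V.$$

Hence $\langle P,\psi\rangle\le3\eta V$.

*Range.* We can write $A=p\sum_{y'}\mu(y')f^{y'}v_{y'}^\top H^{-1}\Pi^{1/2}$. By Cauchy–Schwarz, $p\Sigma\preceq H$ and (4),

$$|(Af^y)(m)|\le p\big(v_y^\top H^{-1}\Sigma H^{-1}v_y\big)^{1/2}\le\sqrt V.$$

So $\|f^y-Af^y\|_\infty\le2V$ for every $y$. Substituting (5) into the expression for $A$ gives

$$A=\frac pq\sum_y\mu(y)f^y(f^y-Af^y)^\top\Pi,$$

and hence $|A(m,i)|\le2pVP(i)/q$. After either kind of observation, $|\hat f|\le4V/q=1/\eta$.

Lemma 1 now bounds the expected regret by

$$qT+\frac{4L}\eta+4\eta VT=2qT+\frac{16LV}q=(16+2e^2)L\mathcal R\le31L\mathcal R.\qquad∎$$

**Proof of Theorem 3(b).** Let $k$ attain the maximum in (3). Choose an input and a submatrix that attain $D_k$, with rows $M'$ and columns $Y'$. Let $y_0$ be a label in every set, and $y_\infty$ a label in no set except $\mathcal Y$. The column of $y_0$ is zero, so $y_0\notin Y'$.

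*The null distribution.* Let $\mu_0$ put mass $\beta$ on $y_0$, mass $\alpha/2$ on $y_\infty$, and a further $\alpha/2$ uniformly on $Y'$. Every set other than $\mathcal Y$ has $\pi_m\in[\alpha/2,\alpha]$. Define the cost by

$$1-\alpha c(m)=\frac\beta{1-\pi_m}.$$

It lies in $[0,1]$, is non-decreasing under inclusion, and gives every arm expected reward $\beta$. Write $q=q_0\ge T^{-1/2}$ and $\Lambda=2+\ln T$. If $\bar Q>qT$, the regret is at least $\mathcal R/2$, so assume $\bar Q\le qT$.

*A poorly measured arm.* Let $u_m\in\mathbb R^{Y'}$ be row $m$ of $F_x$ restricted to $Y'$ and divided by $\sqrt k$. Define

$$G=qI+p\sum_m\frac{\bar n_m}Tu_mu_m^\top,\qquad U=\max_mu_m^\top G^{-1}u_m,$$

and let $u_*$ attain this maximum. The eigenvalues of $G$ are $q(1+\xi_i)$, with $0\le\xi_i\le1/q\le\sqrt T$. In this range,

$$\ln(1+\xi)\le\big(1+\ln(1+\xi)\big)\frac\xi{1+\xi}\le\Lambda\frac\xi{1+\xi}.$$

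Moreover, $\sum_i\frac{\xi_i}{1+\xi_i}=p\sum_m\frac{\bar n_m}Tu_m^\top G^{-1}u_m\le pU$. Hence $\det G\le q^ke^{\Lambda pU}$. The AM–GM inequality for eigenvalues gives

$$U\ge\frac1k\mathrm{tr}\Big(G^{-1}\sum_{m\in M'}u_mu_m^\top\Big)\ge\frac{D_k^2}{k\,(\det G)^{1/k}}\ge\frac{D_k^2}{qk}e^{-\Lambda pU/k}.$$

So either $U\ge k/(\Lambda p)$ or $U\ge D_k^2/(eqk)$. By (3),

$$U\ge\frac{q^2T}{e\Lambda}\ge\frac1{e\Lambda}.\tag{6}$$

*The perturbation.* Let $\delta=\alpha q/(24\Lambda)$ and $z=(\delta/U)G^{-1}u_*$. Set $\nu(y)=z_y/\sqrt k$ for $y\in Y'$, and $\nu(y_0)=-\sum_{y\in Y'}\nu(y)$. Then $\delta_m=u_m^\top z$, which equals $\delta$ for the arm that attains $U$. Also

$$q\|z\|^2+p\sum_m\frac{\bar n_m}T\delta_m^2=z^\top Gz=\frac{\delta^2}U.\tag{7}$$

The definition of $z$ gives $qz=(\delta/U)u_*-p\sum_m(\bar n_m/T)\delta_mu_m$. The entries of each $u_m$ lie in $[0,k^{-1/2}]$. By Cauchy–Schwarz, (7) and (6), for $y\in Y'$,

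$$qk|\nu(y)|\le\frac\delta U+\frac\delta{\sqrt U}\le2e\Lambda\delta\le\frac{\alpha q}4.$$

Thus $|\nu(y)|\le\alpha/(4k)$ on $Y'$ and $|\nu(y_0)|\le\alpha/4$, so $|\nu|\le\mu_0/2$.

Since $|\nu(y_0)|\le\|z\|$, we have $\sum_y\nu(y)^2/\mu_0(y)\le(2/\alpha+2)\|z\|^2\le4\|z\|^2/\alpha$. Also $\pi_m(1-\pi_m)\ge\alpha/4$ whenever $\delta_m\ne0$. By (7) and (6),

$$\chi\le\frac{4T\delta^2}{\alpha U}\le\frac{4e\alpha}{576\Lambda}<\frac1{64}.$$

Lemma 2 gives regret at least $\delta T/8=\alpha\mathcal R/(192\Lambda)$. ∎

### A.4 Discrepancy

We use two groups of published facts.

**(F1)** For a $0/1$ matrix with $r$ rows and $n$ columns, let $\mathrm{detlb}$ be the largest value of $|\det F'|^{1/k}$ over all $k$ and all $k\times k$ submatrices $F'$. The hereditary discrepancy of the matrix is at least $\mathrm{detlb}/2$ [14], and at most $O(\log(rn)\sqrt{\log n})\cdot\mathrm{detlb}$ [15].

**(F2)** Axis-parallel boxes in fixed dimension have polylogarithmic discrepancy [16]. Families of VC dimension $d$, and balls in $\mathbb R^d$, have $\mathrm{disc}(n)\le n^{1/2-1/(2d)+o(1)}$ [17]. Halfspaces in $\mathbb R^d$, for $d\ge2$, have $\mathrm{disc}(n)=\Omega(n^{1/2-1/(2d)})$ [18].

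**Proof of Corollary 2.** Define $D_k$ from the miss matrix of the whole family $\mathcal S$, and let $D_n^*=\max_{k\le n}D_k\ge1$. For a $k\times k$ matrix $F'$,

$$\det(F'-\mathbf{11}^\top)=\det F'-\mathbf 1^\top\mathrm{adj}(F')\mathbf 1.$$

So passing between the miss matrix and the incidence matrix changes $D_n^*$ by a factor of at most $\max_k(1+k^2)^{1/k}\le3$. By Sauer's lemma, $\mathcal S$ has polynomially many traces on $n$ labels. Hence (F1) gives $D_n^*=n^{\theta+o(1)}$. By (F2), $\theta<1/2$.

For the upper bound, fix $\theta'\in(\theta,1/2)$, so that $D_k=O(k^{\theta'})$. Then $\mathcal R$ is at most a constant times

$$\max_k\min\{k^{1/2}T^{1/2},\ k^{(2\theta'-1)/3}T^{2/3}\}.$$

The two terms cross at $k=T^{1/(5-4\theta')}$, where both equal $T^{(3-2\theta')/(5-4\theta')}$. Apply Theorem 3(a) and let $\theta'\downarrow\theta$.

For the lower bound, let $n=\lfloor T^{1/(5-4\theta)}\rfloor$. We claim that some $k\le n$ has $k=n^{1-o(1)}$ and $D_k\ge n^{\theta-o(1)}$.

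- If $\theta>0$, take the $k$ that attains $D_n^*$. Then $D_k^*=D_n^*$ forces $k=n^{1-o(1)}$.
- If $\theta=0$, take $k=n$. A $0/1$ matrix of rank $r$ has at most $2^r$ distinct rows, so the miss matrix has infinite rank and $D_n\ge1$.

Apply Theorem 3(b) to the $k$ corresponding sets together with $\mathcal Y$.

It remains to justify the table. Each listed geometric family is anchored by the origin and a distant point, and the upper bounds on $\theta$ come from (F2). For the lower bounds, the case $d=1$ is trivial, so let $d\ge2$.

On a finite point set, every halfspace or its complement has the same trace as an upper halfspace $\{y:y_d\ge a^\top y_{<d}+b\}$. So upper halfspaces have at least half the discrepancy of all halfspaces. Translating the points and these finitely many halfspaces far enough downwards makes every halfspace contain the origin. Upper halfspaces containing the origin have VC dimension at most $d$ and anchored finite subfamilies, which gives the last row. Their traces are also realised by large balls containing the origin, which gives the two middle rows. ∎

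### A.5 The Margin Score

**Proof of Proposition 1.** On a given round, let $C_{\max}=\max_yC(y\mid x_t)$. Let $\bar m$ be the smallest threshold that is at least $C_{\max}$, so that it outputs $\mathcal Y$. Group the thresholds by the set they output, as $M_1,M_2,\dots$ in increasing order.

The set of $M_j$ has at least $j$ labels, so it contains one with probability at most $1/j$. Every $m\in M_j$ therefore has $m\ge C_{\max}-1/j$, and so $\bar m-m\le1/j+1/n$.

Let $\tau=2\eta/p$. Set $\kappa_j=1$ if $P(M_j)\le2\tau$, and $\kappa_j=\tau/P(M_j)<1/2$ otherwise. Draw $m$ from $P$. If $m\in M_j$, play $\bar m$ with probability $\kappa_j$, and play $m$ otherwise.

If $\kappa_j=1$, set $\hat f=0$ on $M_j$. Otherwise, on $M_j$ set

$$\hat f=\frac{\mathbf 1\{\text{the draw lies in }M_j\text{, is not replaced, and a miss is reported}\}}{p(1-\kappa_j)P(M_j)}.$$

Update by (1). In both cases Lemma 1 applies, and $\psi\le\kappa_jf$ on $M_j$. Given a draw $m\in M_j$, the expected loss is

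$$\ell(m)-\kappa_j(1-g(m))f(m)+\kappa_j\alpha(\bar m-m)\le\ell(m)-(1-g(m))\psi(m)+\kappa_j\alpha\Big(\frac1j+\frac1n\Big).$$

There are at most $n+1$ groups, and $\kappa_jP(M_j)\le2\tau$ for each. So the last term averages to at most $2\tau\alpha(L+2)$. Lemma 1 bounds the expected regret by

$$\frac{4L}\eta+\eta\alpha T+\frac{4\eta\alpha T(L+2)}p\le\frac{4L}\eta+\frac{13L\eta\alpha T}p.$$

Taking $\eta=\sqrt{p/(\alpha T)}$ gives $17L\sqrt{\alpha T/p}$. ∎
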